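# How many bits does a fitted β-model need? Sharp memory bounds for degree-indexed estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the β-model, the $\ell_2$-regularized MLE gives equal estimates to nodes of equal degree. The fit is therefore a lookup table, which can have polynomially many entries. We determine how far it can be compressed when all parameters lie in $[a_1\log n-M,\ a_2\log n+M]$ with $|a_1|,|a_2|<1/2$. We allow arbitrary preprocessing of the network, and count the bits carried through one pass that reads each degree and writes that node's estimate.

The least memory compatible with the minimax rate has order $\log n$ if edge probabilities are polynomially small. It has order $\log^2 n$ if they reach constant order but stay away from one, and $\log^3 n$ if they come polynomially close to both zero and one. We find the leading constant in each case. Removing any fixed fraction of this memory raises the worst-case error of every estimator by a power of $n$. We also show that, on this parameter range, the MLE with bounded regularization attains the non-local lower bound of Shao et al. in $\ell_1$ and $\ell_2$.

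## 1 Introduction

The β-model (Chatterjee et al., 2011) describes degree heterogeneity with one parameter per node. The edges of an undirected network on $n$ nodes are independent, with
$$\mathbb P(A_{ij}=1)=\sigma(\beta_i^*+\beta_j^*),\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad i<j.$$
The degrees $d_1,\dots,d_n$ are sufficient. Shao et al. (2021) proposed the estimator $\hat\beta_\lambda$ that minimizes
$$\mathcal L_\lambda(\beta)=\sum_{i<j}\log(1+e^{\beta_i+\beta_j})-\sum_i\beta_id_i+\frac\lambda2\|\mathcal P_\perp\beta\|_2^2,$$
where $\mathcal P_\perp$ subtracts the mean. For $\lambda>0$, it exists unless the network is empty or complete (their Lemma 1).

We use their parameter space $I^n$, with fixed $a_1,a_2$ and $M>0$, and assume throughout that
$$I=[L_1,L_2]=[a_1\log n-M,\ a_2\log n+M],\qquad -\tfrac12<a_1\le a_2<\tfrac12.\tag{1}$$
Complementing the network changes $\beta^*$ to $-\beta^*$, so we take $a_1+a_2\le0$ without loss of generality. Put
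$$b=1/\sigma'(2L_1),\qquad r_*=\tfrac12+a_1.$$
Then $1/b$ is the smallest possible edge variance, and $(b/n)^{1/2}\asymp n^{-r_*}$. Theorem 4 of Shao et al. gives a minimax lower bound of order $(b/n)^{1/2}$. They leave open whether it can be attained.

### 1.1 Degree-indexed estimation for the β-model

The speed and low memory use of their algorithm rest on one fact: equal degrees receive equal estimates. The fit thus consists of $m$ numbers, where $m$ counts the distinct degrees. De Bie (2009) used the same reduction for maximum-entropy models and suggested binning degrees when $m$ is large. To ask how much further *any* method can go, we use the following model.

**Definition 1.** A *$B$-bit scheme* computes a state $W_1\in\{0,1\}^B$ as an arbitrary function of the whole network. Then, for $i=1,\dots,n$, it reads $d_i$ and sets
$$\tilde\beta_i=g_{i,W_i}(d_i),\qquad W_{i+1}=\Psi_{i,W_i}(d_i)\in\{0,1\}^B.$$
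All maps may depend on $n$, on $I$, and on a random seed independent of the network.

A stored table is a scheme whose state never changes. So is a public message from which each node recovers its estimate using its own degree. Any algorithm with $B$ bits of memory that writes the estimates in this way during its last pass over the degrees is also a scheme.

### 1.2 Our contributions

Our main result is a lower bound for all schemes (Theorem 3). A compressed version of $\hat\beta_\lambda$ matches it, including the leading constant (Theorem 2). To obtain the match, we prove that $\hat\beta_\lambda$ is asymptotically minimax under (1) (Theorem 1).

Table 1 compares the closest results. In it, $(n-1)/q_n$ is the largest degree variance.

| | Shao et al. (2021) | Feng et al. (2026) | Vojnović and Wang (2026) | This paper |
|---|---|---|---|---|
| Estimator | Regularized MLE | Triangle counts | Constrained MLE | Compressed $\hat\beta_\lambda$ |
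| Part of (1) covered | All | $a_2<0$ | Symmetric $I$ | All |
| Mean squared error | $O\big(\frac{b^2\log n}{q_nn}\big)$ | $O(b/n)$ | $O(b^2/n)$ | $(1+o(1))\,b/n$ |
| Stored fit | $m$ numbers | Not studied | Not studied | $O(\log^3n)$ bits |
| Memory lower bound | No | No | No | Sharp constant |

*Table 1. Comparison with earlier work.*

Trade-offs between memory and risk have been studied in other models (Steinhardt and Duchi, 2015; Zhu and Lafferty, 2018; Wu et al., 2026). We know of no earlier memory lower bound for the β-model.

Several of our tools are classical. Counting analytic functions by rounding coefficients and comparing volumes follows Kolmogorov and Tikhomirov (1959). Lemma 1 combines the greedy interpolation points of Bagby (1969) with bounds from Beckermann and Townsend (2017); see Moussa (2020) for relative approximation of the same kernel. The use of level sets in Theorem 1 is inspired by work on paired comparisons (Simons and Yao, 1999; Han et al., 2020).

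### 1.3 Notation

Logarithms are natural unless marked otherwise, and $n$ is sufficiently large. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on fixed parameters, never on $\beta^*$ or on the scheme. The tuning parameter satisfies $0<\lambda\le\lambda_0$ for a constant $\lambda_0$.

For a finite positive measure $\nu$, write
$$G_\nu(t)=\int\sigma(t+s)\,d\nu(s).$$
Both $\log\sigma'$ and $\log G_\nu'$ are 1-Lipschitz. We also use the identity
$$\sigma(x)-\sigma(y)=(1-e^{y-x})\,\sigma(x)\,\sigma(-y).\tag{2}$$

## 2 Low-rank expansion and compact parameter storage

Let $\nu$ be the empirical distribution of the parameters. Then $d_i/n$ is close to $G_\nu(\beta_i^*)$, so the object to store is $G_\nu$. Its complexity is governed by a cross-ratio.

For intervals $X=[x_1,x_2]$ and $Y=[y_1,y_2]$ of positive length, define
$$\chi(X,Y)=\frac{(1+e^{x_1+y_2})(1+e^{x_2+y_1})}{(1+e^{x_1+y_1})(1+e^{x_2+y_2})}\in[e^{-|X|},1).$$
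Set $h(X,Y)=\mathsf h(\chi(X,Y))$, where
$$\mathsf h(\chi)=\frac{\pi K(\chi)}{K(1-\chi)},\qquad K(\chi)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\chi\sin^2\theta}}.$$
The function $\mathsf h$ is increasing. By the standard asymptotics of $K$,
$$\mathsf h(\chi)\sim\frac{\pi^2}{\log(1/\chi)}\quad(\chi\to0),\qquad \mathsf h(\chi)\sim\log\frac1{1-\chi}\quad(\chi\to1).$$

The memory needed for accuracy $n^{-r}$ will be expressed through
$$H_n(r)=\Lambda\big(r\log n,\ h(I,I)\big),\qquad \Lambda(x,h)=\sum_{k\ge0}(x-kh)_+.$$
Comparison with an integral gives $\max\{x,x^2/(2h)\}\le\Lambda\le x+x^2/(2h)$. The slope of $\Lambda$ in $x$ is at most $1+x/h$. Hence
$$\Lambda(x,h)\ge\frac x3\Big(1+\frac xh\Big),\qquad \Lambda(cx,h)\le c^3\Lambda(x,h)\quad(c\ge1).\tag{3}$$
Since $\Lambda$ is homogeneous of degree one, changing either argument by a factor $1+o(1)$ changes $\Lambda$ by such a factor.

There are three cases for $\chi=\chi(I,I)$.

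- If $a_2<0$, then $1-\chi\asymp n^{2a_2}$.
- If $a_2=0$, then $\chi\to\chi_\infty$. This limit is $1/\cosh^2M$ when $a_1=0$, and $1/(1+e^{2M})$ when $a_1<0$.
- If $a_2>0$, then $\chi\asymp n^{-2a_2}$.

Consequently,
$$H_n(r)\sim\begin{cases}\displaystyle\sum_{k\ge0}(r-2k|a_2|)_+\ \log n,&a_2<0,\\[3mm] \dfrac{r^2}{2\,\mathsf h(\chi_\infty)}\log^2n,&a_2=0,\\[3mm] \dfrac{a_2r^2}{\pi^2}\log^3n,&a_2>0.\end{cases}\tag{4}$$

The following expansion drives both our upper and lower bounds.

**Lemma 1.** Let $h=h(X,Y)$. There are numbers $1=\vartheta_0\ge\vartheta_1\ge\dots>0$, points $t_k\in X$ and $s_k\in Y$, and continuous functions $\phi_k,\psi_k$ with $\max_X|\phi_k|=1$, such that the following hold for all $N\ge1$.

(i) On $X\times Y$,
$$|\phi_k(t)\psi_k(s)|\le2\vartheta_k\sigma(t+s),\qquad \Big|\sigma(t+s)-\sum_{k<N}\phi_k(t)\psi_k(s)\Big|\le\vartheta_N\sigma(t+s).$$

(ii) $e^{-hN(N-1)/2}\le\prod_{k<N}\vartheta_k\le(4N)^Ne^{-hN(N-1)/2}$.

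(iii) $\det[\sigma(t_i+s_j)]_{0\le i,j<N}=\prod_{k<N}\vartheta_k\sigma(t_k+s_k)$. If $X=Y=[-L,L]$, one can take $s_k=-t_k$.

Inverting $G_\nu$ to within $\epsilon$ requires an error of order $\epsilon G'_\nu$. This weight can vary by a power of $n$, and it depends on $\nu$. The next lemma handles all weights at once. Let $I^+$ be $I$ enlarged by $1/\log n$ at each end.

**Lemma 2.** Fix $r>0$ and let $\epsilon=n^{-r+o(1)}$. There is a family $\mathcal C$ of functions, with $\log|\mathcal C|\le(1+o(1))H_n(r)$, such that every probability measure $\nu$ on $I^+$ has some $\tilde G\in\mathcal C$ satisfying
$$|\tilde G-G_\nu|\le\epsilon\,G_\nu'\quad\text{on }I^+.$$

**Algorithm 1 (compressed fit).**

1. Compute $\hat\beta_\lambda$, and let $\hat\nu$ be the empirical distribution of its entries.
2. Store the index of the function $\tilde G$ that Lemma 2 assigns to $\hat\nu$, with $\epsilon=n^{-r}/\log n$. If $\hat\beta_\lambda$ does not exist or lies outside $(I^+)^n$, store any index.
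3. On reading $d_i$, output $\tilde\beta_i=\inf\{t\in I^+:\tilde G(t)\ge d_i/n\}$, with $\inf\emptyset=\max I^+$.

## 3 Theory

Proofs are in the appendices.

### 3.1 Error bounds and memory upper bounds

**Theorem 1.** Under (1), for every $\beta^*\in I^n$, with probability at least $1-n^{-3}$,
$$\|\hat\beta_\lambda-\beta^*\|_\infty\lesssim(b/n)^{1/2}\log^{5/2}n.$$
Moreover,
$$\inf_{\hat\beta}\sup_{\beta^*\in I^n}n^{-1}\,\mathbb E\|\hat\beta-\beta^*\|_2^2=(1+o(1))\,\frac bn.$$
This risk is attained by $\hat\beta_\lambda$ projected onto $I^n$, with any point of $I^n$ used when $\hat\beta_\lambda$ does not exist.

**Interpreting Theorem 1.** By Jensen's inequality, the non-local lower bound of Shao et al. is attained in $\ell_1$ and $\ell_2$. On a symmetric box with $a_2=-a_1=a$, the condition of their $\ell_\infty$ theorem holds uniformly only for $a<1/8$. Theorem 1 covers all $a<1/2$.

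Theorem 1 also shows that their table can be long. If the $\beta_i^*$ are equally spaced on an interval of length $2M$, this accuracy forces $m\ge n^{r_*-o(1)}$.

**Theorem 2.** Assume (1) and fix $0<r\le r_*$. Algorithm 1 is a scheme with at most $(1+o(1))H_n(r)/\log2$ bits. For every $\beta^*\in I^n$, with probability at least $1-n^{-3}$,
$$\|\tilde\beta-\hat\beta_\lambda\|_\infty\le4n^{-r}/\log n.$$
For $r=r_*$, its maximal mean squared error is $(1+o(1))b/n$.

Definition 1 does not charge for computing the initial state. If the number of passes is unrestricted, doing so changes the answer by at most a constant factor.

**Proposition 1.** Under (1), some algorithm that makes repeated passes over the degrees, and carries only $O(H_n(r_*))$ bits between any two reads, has maximal mean squared error $(1+o(1))b/n$. It writes the estimates in its last pass.

### 3.2 Lower bounds

**Theorem 3.** Assume (1), and fix $0<r\le r_*$ and $\varepsilon\in(0,1)$. There is $c>0$ with the following property. For every $B$-bit scheme with $B\log2\le(1-\varepsilon)H_n(r)$, some $\beta^*\in I^n$ satisfies
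$$\mathbb P\big(n^{-1}\|\tilde\beta-\beta^*\|_1\ge n^{-r+c}\big)\ge1-o(1),$$
where the $o(1)$ term does not depend on the scheme. This remains true if the initial state is chosen with knowledge of $\beta^*$.

Since $n^{-1}\|x\|_2^2\ge(n^{-1}\|x\|_1)^2$, Theorems 2 and 3 determine the memory requirement.

**Corollary 1.** Under (1), let $B_n$ be the least $B$ for which some $B$-bit scheme has maximal mean squared error at most $2b/n$. Then
$$B_n\sim H_n(r_*)/\log 2,$$
with $H_n$ given by (4).

**Interpreting Corollary 1.** For networks of density $n^{-\gamma}$ with $0<\gamma<1$, take $a_1=a_2=-\gamma/2$. Then
$$B_n\sim\frac{\log_2n}{2}\sum_{k\ge0}\big(1-(2k+1)\gamma\big)_+.$$
The $k$th term is the cost of the $k$th coefficient in the expansion of $G_\nu$. A new term appears each time $\gamma$ falls below $1/3,\ 1/5,\ 1/7,\dots$. The number of terms has order $\log n$ when $a_2=0$, and $\log^2n$ when $a_2>0$.

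## 4 Discussion

Indexing by degree can leave polynomially many numbers to store, while the true requirement under (1) is polylogarithmic. The threshold is abrupt. With $(1+o(1))B_n$ bits one keeps even the minimax constant, and with $(1-\varepsilon)B_n$ bits one loses a power of $n$.

These results are asymptotic, and lower-order terms may matter at practical network sizes. We do not count the time or scratch space spent on processing a single degree. Proposition 1 uses an exhaustive search, and we do not know whether a few passes suffice. Networks with bounded or logarithmic expected degrees fall outside (1).

## Appendix A: Proof of Lemma 1

For $0<\kappa<1$, let $Z_k$ be the infimum of $\sup_{[\kappa,1]}|R|/\inf_{[-1,-\kappa]}|R|$ over rational functions $R$ of degree at most $k$. We use two facts from Beckermann and Townsend (2017).

- By their (3.1), (3.4) and Corollary 3.2, $e^{-kh}\le Z_k\le4e^{-kh}$ with $h=\mathsf h(4\kappa/(1+\kappa)^2)$.
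- By their Theorem 2.1, if $D$ is diagonal with entries in $[\kappa,1]$ and $DS+SD$ has rank one, then the $(k+1)$th singular value of $S$ is at most $Z_k\|S\|_{\rm op}$.

Choose $\kappa$ with $4\kappa/(1+\kappa)^2=\chi(X,Y)$. By equality of cross-ratios, a real Möbius map $T$ sends $\{e^t:t\in X\}$ onto $[\kappa,1]$ and $\{-e^{-s}:s\in Y\}$ onto $[-1,-\kappa]$. Put $u=T(e^t)$ and $v=-T(-e^{-s})$. Then $u+v$ equals $e^t+e^{-s}$ times a function of $t$ and a function of $s$. Thus
$$\sigma(t+s)=\alpha_1(t)\,\alpha_2(s)\,\Gamma(u,v),\qquad \Gamma(u,v)=\frac{2\sqrt{uv}}{u+v},$$
with $\alpha_1,\alpha_2$ positive and continuous.

Define $R_k(u)=\prod_{j<k}(u-z_j)/(u+z_j)$ recursively, where $z_k$ maximizes $R_k^2$ on $[\kappa,1]$. Set $\vartheta_k=R_k(z_k)^2$. Each factor has modulus at most one, so $\vartheta_k$ is nonincreasing. With $E_k(u)=R_k(u)\Gamma(u,z_k)$, direct calculation gives
$$E_k(u)E_k(v)=\{R_k(u)R_k(v)-R_{k+1}(u)R_{k+1}(v)\}\,\Gamma(u,v).$$
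Multiplying by $\alpha_1\alpha_2$ defines $\phi_k\psi_k$, and telescoping proves (i).

Let $S=[\Gamma(z_i,z_j)]_{i,j<N}$. Since $R_N(z_i)=0$ for $i<N$, we have $S=EE^\top$ with $E_{ik}=E_k(z_i)$. The matrix $E$ is triangular, so $\det S=\prod_{k<N}\vartheta_k$. Define $t_k,s_k$ by $u(t_k)=v(s_k)=z_k$. As $\Gamma(z_k,z_k)=1$, this gives (iii). For $X=Y=[-L,L]$, take $T(x)=e^{-L}x$, which yields $s_k=-t_k$.

Finally, $R_k(-u)=1/R_k(u)$ implies $\vartheta_k\ge Z_k\ge e^{-kh}$. The second fact, with $D=\operatorname{diag}(z_i)$ and $\|S\|_{\rm op}\le N$, gives $\det S\le\prod_{k<N}4Ne^{-kh}$. This proves (ii). ∎

## Appendix B: Proof of Lemma 2

**Step 1: relative error.** Let $X,Y\subset[-\log n,\log n]$ and $h=h(X,Y)$, so that $1/h=O(\log n)$. Consider measures $\rho$ on $Y$ with mass in $[n^{-2},1]$. We claim that
$$\exp\{(1+o(1))\Lambda(r\log n,h)\}$$
functions suffice to approximate every $G_\rho$ on $X$ with relative error $\epsilon$. The $o(1)$ term is uniform in $X,Y$.

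Let $N$ be the first index with $\vartheta_N\le\epsilon/3$. Monotonicity and Lemma 1(ii) give $\vartheta_k\le4(k+1)e^{-kh/2}$. Hence $N=O(1+\log n/h)=O(\log^2n)$.

Put $c_k=\int\psi_k\,d\rho$. By Lemma 1(i), $\sum_{k<N}c_k\phi_k$ is within $\epsilon G_\rho/3$ of $G_\rho$, and $|c_k\phi_k|\le2\vartheta_kG_\rho$. Also $n^{-5}\le G_\rho\le1$ on $X$, so $|c_k|\le2$.

Replace $c_k$ by zero if $|c_k|\le\epsilon n^{-5}/(3N)$. Otherwise keep its sign and round $\log|c_k|$ down to a multiple of $\epsilon/(3N\vartheta_k)$. Each replacement costs at most $2\epsilon G_\rho/(3N)$, so the total error is at most $\epsilon G_\rho$.

The $k$th coefficient takes $O(N\vartheta_k\epsilon^{-1}\log n)$ values. By Lemma 1(ii), the logarithm of the number of approximants is at most
$$\sum_{k<N}\big(\log(1/\epsilon)-kh\big)+O(N\log\log n).$$
By (3), $N=O(\Lambda(r\log n,h)/\log n)$. The claim follows.

**Step 2: $a_2\le0$.** Here $G_\nu\le CG_\nu'$ on $I^+$, and $h(I^+,I^+)\sim h(I,I)$. Apply Step 1 with $X=Y=I^+$ and error $\epsilon/C$.

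**Step 3: $a_2>0$.** Let $L=\max I^+$, so $[-L,L]\subset I^+$. We always take $Y=I^+$.

On the part of $I^+$ to the left of $-L$, if there is one, we have $t+s\le0$. There $G_\nu\le2G_\nu'$ and $\chi\ge1/4$. By Step 1, this part contributes $O(\log^2n)$ to $\log|\mathcal C|$.

Split $[-L,L]$ into $\lceil\sqrt{\log n}\rceil$ intervals of equal length $\ell\asymp\sqrt{\log n}$. On $X=[x,x+\ell]$, identity (2) gives
$$G_\nu(t)-G_\nu(x)=(1-e^{x-t})\,G_\rho(t),\qquad d\rho(s)=\sigma(-x-s)\,d\nu(s).$$
The measure $\rho$ has mass in $[n^{-2},1]$. The left side is at most $e^\ell G_\nu'(t)$, by the Lipschitz property. It therefore suffices to store $G_\rho$ with relative error $\epsilon e^{-\ell}/2=n^{-r+o(1)}$, together with $G_\nu(x)$ to within $\epsilon\min_{I^+}G_\nu'/2$. The latter takes $O(\log n)$ bits, because $G_\nu'\gtrsim1/b$.

Since $\chi(X,Y)\ge e^{-\ell}$, we have $h\ge(1-o(1))\pi^2/\ell$. Each interval thus contributes at most $(1+o(1))\,\ell r^2\log^2n/(2\pi^2)$. The lengths add up to $2L\sim2a_2\log n$, which gives the third line of (4). ∎

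## Appendix C: Proof of Theorem 1

Put $w_{ij}=\sigma'(\beta_i^*+\beta_j^*)$, $\xi=d-\mathbb Ed$ and $V=\operatorname{Cov}(d)$. Then
$$y^\top Vy=\sum_{i<j}w_{ij}(y_i+y_j)^2\ge\frac{n-2}{b}\|y\|_2^2.\tag{5}$$

Let $\delta^2=15b\log n/(n-2)$. If $y\in\{0,\pm1\}^n$ has $k\ge1$ nonzero entries, Bernstein's inequality gives
$$\mathbb P(y^\top\xi>\delta\,y^\top Vy)\le\exp(-\delta^2y^\top Vy/3)\le n^{-5k}.$$
There are at most $(2n)^k$ such vectors. The network is empty or complete with probability at most $2\exp\{-\binom n2/b\}$. So on an event $\mathcal E$ of probability at least $1-n^{-3}$, the estimator exists and $y^\top\xi\le\delta\,y^\top Vy$ for all these $y$. We work on $\mathcal E$.

Write $\Delta=\hat\beta_\lambda-\beta^*$, and let $D_{ij}$ be the fitted edge probability minus the true one. Then $D_{ij}$ has the sign of $\Delta_i+\Delta_j$, and
$$|D_{ij}|\ge w_{ij}(1-e^{-|\Delta_i+\Delta_j|}).$$
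The score equations say that, for every $y\in\mathbb R^n$,
$$\sum_iy_i\sum_{j\ne i}D_{ij}+\lambda\,y^\top\mathcal P_\perp\Delta=y^\top\xi-\lambda\,y^\top\mathcal P_\perp\beta^*.\tag{6}$$

**The $\ell_\infty$ bound.** Fix $0<x\le\|\Delta\|_\infty$, and take $y_i=\operatorname{sign}(\Delta_i)\mathbf 1\{|\Delta_i|\ge x\}$. Since $y_i$ is a nondecreasing function of $\Delta_i$, we have $y^\top\mathcal P_\perp\Delta\ge0$. Let $Q=y^\top Vy>0$. By (5), the right side of (6) is at most
$$\delta Q+\lambda|I|\,\|y\|_2^2\le2\delta Q.$$

For $y_i\ne0$, put $Q_i=\sum_{j\ne i}w_{ij}(1+y_iy_j)$, so that $Q=\sum_{i:y_i\ne0}Q_i$. Pairs with opposite signs cancel in the double sum of (6), which leaves
$$\sum_{i:\,y_i\ne0}\ \sum_{j\ne i:\,y_j\ne-y_i}y_iD_{ij}.\tag{7}$$
In every term, $y_i(\Delta_i+\Delta_j)\ge|\Delta_i|-x\ge0$. So all terms are nonnegative. Put $\eta=31\delta$. If $|\Delta_i|\ge x+\eta$, the inner sum is at least $\eta Q_i/4$.

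Divide $I$ into $O(\log n)$ intervals of length at most one. Classify nodes by the interval containing $\beta_i^*$ and by the sign of $\Delta_i$. Within a class, the numbers $Q_i$ differ by a factor of at most $e$. Let $n_a(x)$ count the nodes of class $a$ with $|\Delta_i|\ge x$.

Suppose $n_a(x+\eta)\ge n_a(x)/2$ for every class. Then (7) is at least $\eta Q/\{4(1+e)\}>2\delta Q$, a contradiction. So at each level $x=\eta,2\eta,\dots$ up to $\|\Delta\|_\infty$, some class loses more than half of its remaining nodes. Each class can do so at most $1+\log_2n$ times. Hence $\|\Delta\|_\infty\lesssim\delta\log^2n$.

**The $\ell_2$ bound.** Take $y=\Delta$ in (6). Since $\|\Delta\|_\infty=o(1)$, the left side is at least $(1-o(1))\Delta^\top V\Delta$. By Cauchy–Schwarz,
$$\|V^{1/2}\Delta\|_2\le(1+o(1))\big(\|V^{-1/2}\xi\|_2+\lambda\|V^{-1/2}\mathcal P_\perp\beta^*\|_2\big).$$
The first term in parentheses has second moment $n$. By (5), the second is $O(\sqrt b\log n)=o(\sqrt n)$. Using (5) again, $\mathbb E[\|\Delta\|_2^2;\mathcal E]\le(1+o(1))b$. Projection onto $I^n$ can only reduce the error, and $\mathcal E^c$ then contributes $O(n^{-2}\log^2n)$.

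**The matching constant.** Give the $\beta_i^*$ independent smooth priors supported on $[L_1,L_1+1/\log n]$, each with Fisher information $O(\log^2n)$. Given the other coordinates, the network has Fisher information at most $ne^{2/\log n}/b$ about $\beta_i^*$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\beta_i^*$ from below by the reciprocal of the sum of these two quantities. This is $(1-o(1))b/n$. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 1

Work on $\mathcal E$, where $\hat\beta=\hat\beta_\lambda\in(I^+)^n$. Write $G=G_{\hat\nu}$. The score equations give
$$|nG(\hat\beta_i)-d_i|=|\sigma(2\hat\beta_i)-\lambda(\mathcal P_\perp\hat\beta)_i|\le C\log n.$$
Put $\epsilon_i=\epsilon+C\log n/\{nG'(\hat\beta_i)\}$, which is $o(1)$. If $t\in I^+$ and $|t-\hat\beta_i|\ge2\epsilon_i$, then
$$|G(t)-G(\hat\beta_i)|\ge(1-e^{-2\epsilon_i})\max\{G'(t),G'(\hat\beta_i)\}>\epsilon G'(t)+|G(\hat\beta_i)-d_i/n|.$$
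So $\tilde G(t)-d_i/n$ has the sign of $t-\hat\beta_i$. It follows that
$$|\tilde\beta_i-\hat\beta_i|\le2\epsilon_i.\tag{8}$$

**Theorem 2.** Here $\epsilon=n^{-r}/\log n$, and $\epsilon_i=\epsilon+O(n^{-2r_*}\log n)\le2\epsilon$. This proves the $\ell_\infty$ claim. The output always lies in $(I^+)^n$, so $\mathcal E^c$ contributes negligibly to the risk. The risk claim now follows from Theorem 1. ∎

**Proposition 1.** Use Lemma 2 with $\epsilon=1/n$. By (3), $\log|\mathcal C|=O(H_n(r_*))$. Each member of $\mathcal C$ defines a vector through step 3 of Algorithm 1. The value of $\mathcal L_\lambda$ at this vector can be computed to within one, using $O(n)$ passes and $O(\log n)$ extra bits. Search through $\mathcal C$, keep the best index, and let $\check\beta$ be the corresponding vector.

On $\mathcal E$, let $\tilde\beta$ be the candidate that satisfies (8). Between $\hat\beta$ and $\tilde\beta$, the Hessian of $\mathcal L_\lambda$ is at most a constant times $\operatorname{diag}\{nG'(\hat\beta_i)\}$. Therefore
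$$\mathcal L_\lambda(\check\beta)-\mathcal L_\lambda(\hat\beta)\lesssim1+\sum_inG'(\hat\beta_i)\,\epsilon_i^2\lesssim b\log^2n.$$
On $(I^+)^n$, the smallest eigenvalue of the Hessian is $\gtrsim n/b$. So $\|\check\beta-\hat\beta\|_2^2\lesssim b^2\log^2n/n=o(b)$, and the risk claim follows as before. ∎

## Appendix E: Proof of Theorem 3

We construct many parameter vectors such that no table of estimates serves two of them. We then show that updating the state does not help.

Choose $c\in(0,r/3)$ so small that $\{(r-3c)/(r+rc)\}^3>1-\varepsilon/2$. Put $\tau=n^{-r+2c}$ and $p=\sigma(2L_2)\ge1/b$. Define $J\subset I$ by
$$J=\begin{cases}[L_2-2M,\ L_2],&a_2<0,\\ I\cap[-M',M],&a_2=0,\\ [-L_2,\ L_2],&a_2>0.\end{cases}$$
For a large enough constant $M'\ge M$, the calculations before (4) give $h:=h(J,J)\le(1+c)\,h(I,I)$. In all cases $2M\le|J|\le\log n$. For $t,s\in J$,
$$\sigma'(t+s)\le\sigma(t+s)\le p,\qquad \frac1{|J|}\int_J\sigma'(t+x)\,dx\gtrsim\frac p{\log n}.\tag{9}$$
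The last bound uses that $|J|$ is bounded when $a_2\le0$, and that $-t\in J$ when $a_2>0$.

**Step 1: many separated functions.** Let $N=\lceil(r-3c)\log n/h\rceil=O(\log^2n)$. Take $t_k,s_k$ from Lemma 1 with $X=Y=J$. Then $\sigma(t_k+s_k)\gtrsim p$, because either $|J|$ is bounded or $s_k=-t_k$.

In the leftmost subinterval of $J$ of length $2M$, choose $s_*$ at distance at least $M/(N+1)$ from $s_0,\dots,s_{N-1}$. Then $t+s_*\le2M$ for all $t\in J$. Define an $N\times N$ matrix, and rewrite it using (2):
$$U_{ij}=\frac{\sigma(t_i+s_j)-\sigma(t_i+s_*)}p=\sigma(-t_i-s_*)\cdot\frac{\sigma(t_i+s_j)}p\cdot(1-e^{s_*-s_j}).$$
The row factors are $\gtrsim1$, and the column factors have modulus $\gtrsim1/N$. By Lemma 1(ii) and (iii),
$$\log|\det U|\ge-hN(N-1)/2-O(N\log\log n).$$

Let $\Omega\subset[0,n^{-c}]^N$ be a maximal set with $\|U(\omega-\omega')\|_\infty>\tau$ for distinct members. Cubes of side $2\tau$ centered at the points $U\omega$ cover $U[0,n^{-c}]^N$. Hence $|\Omega|(2\tau)^N\ge n^{-cN}|\det U|$. With (3), this gives
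$$\log|\Omega|\ge(1-o(1))\,\Lambda\big((r-3c)\log n,\ h\big)\ge(1-\varepsilon/2)H_n(r).\tag{10}$$

For $\omega\in\Omega$, define the probability measure
$$\nu_\omega=\tfrac12\operatorname{Unif}(J)+\tfrac12\delta_{s_*}+\sum_{j<N}\omega_j(\delta_{s_j}-\delta_{s_*}),$$
and write $G_\omega=G_{\nu_\omega}$. Since $\nu_\omega\ge\frac12\operatorname{Unif}(J)$, (9) gives
$$p/\log n\lesssim G_\omega'\le p\quad\text{on }J.\tag{11}$$

**Step 2: separation at many degrees.** Fix $\omega\ne\omega'$ and put $f=(G_\omega-G_{\omega'})/p$. Since $f(t_i)=\{U(\omega-\omega')\}_i$, the maximum $F$ of $|f|$ on $J$ exceeds $\tau$. Let it be attained at $t_*$.

On the complex disc $|z-t_*|\le2$, we have $|\sigma(z+s)|\le e^2p/\cos1$ for $s\in J$. So $f$ is analytic there, with $|f|=O(Nn^{-c})\le1$. By Cauchy's estimate, its Taylor polynomial $P$ of degree $\lceil2\log_2n\rceil$ is within $n^{-2}$ of $f$ on $[t_*-1,t_*+1]$.

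Apply Markov's polynomial inequality on a subinterval of $J$ of length $\min(1,2M)$ containing $t_*$. It gives $|P'|\lesssim F\log^2n$ there. Hence $|f|\ge\tau/2$ on an interval $J'\subset J$ of length $\asymp\log^{-2}n$.

Let $\mathcal K$ be the set of integers $k=nG_\omega(t)$ with $t$ in the middle third of $J'$. By (11),
$$|\mathcal K|\gtrsim np/\log^3n.$$
For each such $k$, (11) also gives a point $t'$ with $nG_{\omega'}(t')=k$ and
$$\tau/2\le|t-t'|\lesssim Nn^{-c}\log n.\tag{12}$$
In particular, both $t$ and $t'$ are at distance $\gtrsim\log^{-2}n$ from the endpoints of $J$.

**Step 3: these degrees occur under both parameters.** Let $\beta_i^\omega$ be the $i/n$ quantile of $\nu_\omega$. The empirical distribution function of $\beta^\omega$ is within $1/n$ of that of $\nu_\omega$. Integration by parts shows that, under $\beta^\omega$,
$$|\mathbb Ed_i-nG_\omega(\beta_i^\omega)|\le2,\qquad np/\log n\lesssim v_i:=\operatorname{Var}(d_i)\le np.$$

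A sum $d$ of independent Bernoulli variables, with mean $\mu$ and variance $v$, satisfies the local limit bound
$$\sup_k\big|\sqrt v\,\mathbb P(d=k)-\varphi\big((k-\mu)/\sqrt v\big)\big|\le C/\sqrt v,$$
where $\varphi$ is the standard normal density and $C$ is absolute (see Pitman, 1997).

Let $\zeta=(np)^{-1/2}/\log n$, which is $o(\tau)$ because $r\le r_*$. Take $k\in\mathcal K$ and $t$ as in Step 2. There are $\gtrsim n\zeta/\log n$ nodes with $|\beta_i^\omega-t|\le\zeta$. Each has $|\mathbb Ed_i-k|\le np\zeta+2\le\sqrt{v_i}$, so $\mathbb P_\omega(d_i=k)\gtrsim(np)^{-1/2}$. Therefore
$$\sum_{i:\,|\beta_i^\omega-t|\le\zeta}\mathbb P_\omega(d_i=k)\gtrsim\frac1{p\log^2n}.\tag{13}$$
The same bound holds with $(\omega',t')$ in place of $(\omega,t)$.

**Step 4: a table fits at most one parameter.** A *table* is any function $g:\{0,\dots,n-1\}\to\mathbb R$. Under $\beta^\omega$, say that $g$ *misses* node $i$ if $|g(d_i)-\beta_i^\omega|\ge\tau/8$. Let $Y_\omega(g)$ be the number of missed nodes.

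By (12), for each $k\in\mathcal K$, the value $g(k)$ is at least $\tau/4$ away from $t$ or from $t'$. Summing (13) over $k$ gives
$$\mathbb E_\omega Y_\omega(g)+\mathbb E_{\omega'}Y_{\omega'}(g)\gtrsim n/\log^5n.$$
Put $\eta=\log^{-6}n$, and say that $g$ *fits* $\omega$ if $\mathbb E_\omega Y_\omega(g)<3\eta n$. Every table then fits at most one member of $\Omega$.

The count $Y_\omega(g)$ is a sum of $n$ indicators, and each independent edge affects only two of them. For such sums, Gavinsky et al. (2015) prove that $\mathbb P(Y\le\mathbb EY-\eta n)\le e^{-\eta^2n}$. So if $g$ does not fit $\omega$,
$$\mathbb P_\omega\big(Y_\omega(g)<2\eta n\big)\le e^{-\eta^2n}.\tag{14}$$

**Step 5: from tables to schemes.** Fix the scheme's seed. Draw $\omega$ uniformly from $\Omega$, generate the network from $\beta^\omega$, and relabel its nodes by an independent uniform permutation. Let $n_0=\lfloor\eta n\rfloor$.

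There are $n_02^B$ pairs $(i,w)$ with $i\le n_0$, and each table $g_{i,w}$ fits at most one member of $\Omega$. Call a step $i\le n_0$ *bad* if no $g_{i,w}$ fits $\omega$. By Markov's inequality, at least $n_0/2$ steps are bad, except with probability $2^{B+1}/|\Omega|$. By (14), every table at every bad step misses at least $2\eta n$ nodes, except with probability $n2^Be^{-\eta^2n}$.

Condition on an $\omega$ and a network, before relabeling, for which both events hold. Fix an initial state, and reveal the permutation one node at a time. The table used at step $i$ is determined by the nodes already revealed, and there are fewer than $\eta n$ of these. So at each bad step, the next node is missed with conditional probability at least $\eta$.

By Chernoff's bound, there are at least $\eta n_0/4$ misses, except with probability $e^{-\eta n_0/16}$. A union bound makes this hold for all $2^B$ initial states at once, so it does not matter how the initial state is chosen. The total failure probability is at most
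$$\frac{2^{B+1}}{|\Omega|}+n2^Be^{-\eta^2n}+2^Be^{-\eta n_0/16}.$$
This is $o(1)$, by (10) and $B=O(\log^3n)$. Outside the failure event,
$$n^{-1}\|\tilde\beta-\beta^*\|_1\ge\frac{\eta n_0}{4n}\cdot\frac\tau8\ge n^{-r+c}.$$
Finally, average over the seed. Some fixed $\omega$ and permutation have failure probability no larger than the average, and they define the required $\beta^*\in I^n$. ∎
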